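# Rejection of clean observations in robust Bayesian nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaussian process (GP) regression with a heavy-tailed or mixture prior on the residual density is meant to discount outliers. We ask whether it also discounts good observations when the model is correctly specified, and how far the regression function can then move from them. Take the rescaled GP prior and a $\beta$-smooth function of $p$ predictors, and put $K=n^{p/(2\beta+p)}$. In the worst case over designs, $K^{1+o(1)}$ observations are each missed by $K^{1/2+o(1)}$. The posterior is therefore consistent in the empirical $L_1$ norm for every design if $\beta>p/4$, and can diverge if $\beta<p/4$, even when the errors are normal. This disproves the consistency theorem of Pati and Dunson (2014) in its stated generality. With a gamma prior on the GP precision, no finite smoothness prevents divergence. With a bandwidth that is fixed or confined to a finite grid, the posterior diverges on an equally spaced design for a generic continuous regression function.

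**Keywords** Gaussian process · Outlier rejection · Posterior inconsistency · Probit stick-breaking process · Runge phenomenon

## 1 Introduction

Consider the regression model

$$y_i=\eta(\mathbf x_i)+\epsilon_i,\qquad \epsilon_i\sim f_{\mathbf x_i},\qquad i=1,\dots,n. \tag{1}$$

Pati and Dunson (2014) combine a GP prior for $\eta$ with Student $t$ or probit stick-breaking (PSB) mixture priors for the residual densities. An observation far from $\eta$ is assigned a large variance and has little effect on the fit. However, the same model decides where $\eta$ lies. It can therefore place $\eta$ far from some accurate observations and explain them as outliers. We study how often this happens, and by how much, when the data contain no outliers at all.

The theory of outlier rejection begins with Dawid (1973) and O'Hagan (1979), who showed that a heavy-tailed likelihood yields to conflicting information with lighter tails. Refer to Gagnon and Hayashi (2023) for Student $t$ linear regression and to Jylänki et al. (2011) for a discussion of local rejection in GP regression. The limit theorems of this literature create the conflict by sending some observations to infinity. Here the observations stay where they are, and the posterior creates the conflict as $n$ grows.

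The literature on posterior consistency suggests that this should not matter. With a normal likelihood, van der Vaart and van Zanten (2008, 2009) proved consistency and near-minimax rates in the empirical $L_2$ norm for every fixed design. Choi and Schervish (2007) established consistency in a metric weaker than $L_1$, and in $L_1$ under further assumptions, and Choi (2009) treated parametric non-normal errors. For a symmetrized PSB mixture, Theorem 1 of Pati and Dunson (2014) asserts empirical $L_1$ consistency for every fixed design and every continuous regression function. On the negative side, Diaconis and Freedman (1986) found inconsistent estimates of location under a symmetrized Dirichlet prior, for a multimodal true error density. Giné and Nickl (2011) obtained upper bounds on $L_r$ rates that deteriorate with $r$. We know of no earlier result showing that a correctly specified robust GP posterior diverges at the observed design points.

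We give three answers, one for each treatment of the GP hyperparameters considered by Pati and Dunson. First, for the prior used in their theory, we find the exact worst-case exponents for the number of rejected observations and for the size of the misfit. Second, for the prior used in their computations, we show that the error can exceed every power of $n$, whatever the finite smoothness of the truth. Both lower bounds use an uneven design and the function $x_1^\beta$. Third, when the bandwidth takes finitely many values, we show that divergence occurs on an equally spaced design and is generic. This last result is a Runge phenomenon that is absent under a normal likelihood.

Section 2 specifies the priors. Section 3 states the results and Sect. 4 discusses their limits. The Appendix contains all proofs.

## 2 Nonparametric regression modeling

### 2.1 Data and notation

The predictors lie in $[0,1]^p$. The data follow (1) with a continuous function $\eta_0$ and i.i.d. errors with density $f_0$, independent of the design. Under the prior $\Pi$, $\eta$ and $\{f_{\mathbf x}\}$ are independent. We write $\Pi_n$ for the posterior, $Q_n$ for the empirical measure of the design, and

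$$\delta_i=\eta(\mathbf x_i)-\eta_0(\mathbf x_i),\qquad \|\eta-\eta_0\|_{r,n}=\Big(\frac1n\sum_{i=1}^n|\delta_i|^r\Big)^{1/r},\quad 1\le r<\infty .$$

The fitted residual is $\epsilon_i-\delta_i$. A large $|\delta_i|$ thus means that an ordinary observation is being treated as an outlier.

### 2.2 Priors on the mean regression function

Let $W$ be the centered GP with covariance $\exp(-\|\mathbf x-\mathbf x'\|^2)$, and let $A=\sqrt\kappa>0$ be independent of $W$.

*M1. Rescaled GP:* $\eta(\mathbf x)=W(A\mathbf x)$, where the density $g$ of $A$ satisfies

$$C_1a^{s}\exp(-D_1a^p\log^qa)\le g(a)\le C_2a^{s}\exp(-D_2a^p\log^qa)$$

for large $a$, with $C_1,C_2,D_1,D_2>0$ and $s,q\ge0$. This is the prior of van der Vaart and van Zanten (2009). Assumption 1 of Pati and Dunson is printed with $a$ in place of $a^p$, while their proof uses $a^p$. The two agree for $p=1$.

*M2. Random precision:* $\eta(\mathbf x)=\mathbf x'\mathbf b+\tau^{-1/2}W(A\mathbf x)$, where $\mathbf b$ is nondegenerate normal and $\tau$ and $\kappa$ are gamma, all independent. This is the prior of their Sect. 4.

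*M3. Finite grid of bandwidths:* $\eta(\mathbf x)=W(A\mathbf x)$, where $A$ takes finitely many values. This includes a fixed bandwidth and the discrete uniform prior that they mention for griddy Gibbs sampling.

### 2.3 Priors for the residual distribution

We keep the labels of Pati and Dunson. Under P1 the residual density is a scaled Student $t$, with independent gamma priors on the degrees of freedom and the inverse squared scale. Under P2b,

$$f_{\mathbf x}(y)=\sum_{h\ge1}\frac{\pi_h(\mathbf x)}2\{\mathrm N(y;\mu_h,\tau_h^{-1})+\mathrm N(y;-\mu_h,\tau_h^{-1})\},$$

where $\pi_h(\mathbf x)=\Phi\{\alpha_h(\mathbf x)\}\prod_{l<h}[1-\Phi\{\alpha_l(\mathbf x)\}]$. The $\mu_h$ are normal, the $\tau_h$ are gamma, and the $\alpha_h$ are centered GPs with covariance $\tau_\alpha^{-1}\exp(-\kappa_\alpha\|\mathbf x-\mathbf x'\|^2)$, all independent. P2a sets $\mu_h=0$. P2c and P2d are the versions of P2a and P2b in which the $\alpha_h$ are normal variables not depending on $\mathbf x$. Hyperparameters may be fixed or given proper priors.

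Only the following properties will be used.

**Assumption R**

1. Almost surely under $\Pi$, every $f_{\mathbf x}$ is symmetric about zero.
2. $f_0$ is positive, symmetric and unimodal, has finite Fisher information, and $(\log f_0)''$ is bounded.
3. There is $C_0$ such that, for every $H\ge2$, with prior probability at least $H^{-C_0}$,
$$f_{\mathbf x}(y)\ge\max\{e^{-1/H}f_0(y),\ H^{-C_0}f_0(y/H)\}\quad\text{for all }\mathbf x,y. \tag{2}$$

The last condition says that the prior can fit the true errors and can also absorb an outlier of size $H$ at a cost polynomial in $H$.

**Lemma 1** *Assumption R holds for each of P2a–d when $f_0$ is any centered normal density, and for P1 when $f_0$ is any centered, scaled Student $t$ density.*

## 3 Consistency properties

Assumption R is in force throughout. For $\beta>0$, let $C^\beta$ be the Hölder class on $[0,1]^p$ and put

$$K_n=n^{p/(2\beta+p)},\qquad \zeta_r=\frac{\min\{\beta,\ 2\beta/r-p/2\}}{2\beta+p}.$$

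We begin with an upper bound.

**Theorem 1** *Under M1, let $\eta_0\in C^\beta$ and let the design be arbitrary. For every $\gamma>0$,*

$$\Pi_n\Big\{\sum_{i=1}^n\min(\delta_i^2,1)\le K_n^{1+\gamma},\ \ \max_{i\le n}\delta_i^2\le K_n^{1+\gamma}\Big\}\to1$$

*in probability. Consequently $\Pi_n(\|\eta-\eta_0\|_{r,n}\le n^{-\zeta_r+\gamma})\to1$ in probability, for all $r\ge1$ and $\gamma>0$.*

Thus at most about $K_n$ observations are rejected, and none is missed by more than about $K_n^{1/2}$. Both extremes can occur together.

**Theorem 2** *Under M1, let $\eta_0(\mathbf x)=x_1^\beta$, where $\beta>0$ is not an integer. There are a distribution $Q$ on $[0,1]^p$ and sample sizes $n_j\to\infty$ with the following property. For almost every design sequence drawn i.i.d. from $Q$, almost surely, for every $\gamma>0$,*

$$\Pi_n\Big(\#\{i\le n:\delta_i^2\ge K_n^{1-\gamma}\}\ge K_n^{1-\gamma}\Big)\to1\quad\text{along }n=n_j .$$

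*In particular, for all $r\ge1$ and $\gamma>0$, along the same sequence,*

$$\Pi_n\Big(\|\eta-\eta_0\|_{r,n}\ge n^{-\frac{2\beta/r-p/2}{2\beta+p}-\gamma}\Big)\to1 .$$

Since $\beta/(2\beta+p)$ is the minimax exponent, $\zeta_r$ is the exact worst-case exponent over designs and $C^\beta$. For integer $\beta$, apply Theorem 2 with a slightly larger power. The consequences for $r=1,2$ are as follows.

| Smoothness | Worst case in $L_1(Q_n)$ | Worst case in $L_2(Q_n)$ |
|---|---|---|
| $\beta<p/4$ | diverges | diverges |
| $p/4<\beta<p/2$ | consistent, slower than minimax | diverges |
| $\beta>p/2$ | minimax exponent | consistent, slower than minimax |

By contrast, with normal errors and a normal likelihood, M1 attains the minimax exponent in both norms for every $\beta$ and every design (van der Vaart and van Zanten 2009).

*Remark 1* Take $p=1$, $q\ge3$, the prior P2d, standard normal errors and $\eta_0(x)=x^{1/5}$, and fix one of the design sequences in Theorem 2. All hypotheses of Theorem 1 of Pati and Dunson (2014) hold. Yet along $n_j$ the posterior concentrates on $\|\eta-\eta_0\|_{1,n}\ge n^{1/14-\gamma}$, contrary to its conclusion. The proof of their Proposition 1 bounds a probability by $\frac12-C|\eta^j(\mathbf x_i)-\eta_0(\mathbf x_i)|$, which is possible only for bounded differences. Tests of that kind control the truncated distance in our Theorem 1.

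The mechanism is as follows. A tight cluster of design points forces a high derivative of $\eta$ to be large. The smooth prior then wants $\eta$ to be about $K_n^{1/2}$ at a nearby site. Rejecting an observation at that site costs only $O(\log n)$ in log likelihood, so nearly $K_n$ observations there can be overruled.

One might hope that giving $\eta$ heavy tails would resolve the conflict in favor of the data. In the worst case it has the opposite effect.

**Theorem 3** *Under M2, let $\eta_0(\mathbf x)=x_1^\beta$, where $\beta>0$ is any non-integer, however large. There are a distribution $Q$ and sample sizes $n_j\to\infty$ such that, for almost every design sequence drawn i.i.d. from $Q$,*

$$\Pi_{n_j}\big(\|\eta-\eta_0\|_{1,n_j}\ge n_j^{\,j}\big)\to1\quad\text{almost surely}.$$

Finally, let $p=1$ and call a design of size $n$ *regular* if

$$|Q_n(I)-\operatorname{length}(I)|\le n^{-1/3}\quad\text{for every interval }I\subset[0,1]. \tag{3}$$

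For large $n$ this includes $x_i=i/n$ and, almost surely, i.i.d. uniform predictors.

**Theorem 4** *Under M3 with $p=1$, there is a dense $G_\delta$ set $\mathcal G\subset C[0,1]$ with the following property. For each $\eta_0\in\mathcal G$ there are $n_j\to\infty$ such that, for any regular designs,*

$$\Pi_{n_j}\Big(\|\eta-\eta_0\|_{1,n_j}>\exp\{(\log n_j)^{1/11}\}\Big)\to1\quad\text{almost surely}.$$

With normal errors and a normal likelihood, M3 is consistent in $L_2(Q_n)$ for every continuous $\eta_0$, by van der Vaart and van Zanten (2008) applied to each bandwidth. The robust likelihood allows $\eta$ to improve its fit in the interior by abandoning a thin layer of observations at each endpoint.

## 4 Discussion

The failure concerns a vanishing fraction of the observations, and under M1 it has a simple remedy. Let $\tilde\eta$ be $\eta$ truncated to $[-\log n,\log n]$. For large $n$,

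$$|\tilde\eta(\mathbf x_i)-\eta_0(\mathbf x_i)|\le2\log n\,\min(|\delta_i|,1).$$

By Theorem 1, truncated posterior draws attain the minimax exponent in $L_2(Q_n)$ for every design. Truncation does not change which observations the model labels as outliers.

Several questions remain. We have not decided consistency at the boundary $\beta=pr/4$. The distributions $Q$ in Theorems 2 and 3 are discrete, and we do not know whether M1 or M2 can diverge in $L_1(Q_n)$ on a regular design. The upper bound assumes that the residual prior fits $f_0$ as well as (2) requires. Finally, the constructions are asymptotic, and they do not show how common the phenomenon is at moderate sample sizes.

## Appendix: proofs of main results

Positive constants $c,C$ may change from line to line and do not depend on $n$ or the design. Inequalities are asserted for sufficiently large $n$.

Several tools are borrowed. Lemmas 2 and 3 follow the scheme of Schwartz (1965), with tests based on symmetry as in Amewou-Atisso et al. (2003). Obtaining lower bounds from small prior mass follows Castillo (2008). The polynomial behavior of Gaussian kernels at short range is known from Driscoll and Fornberg (2002), and Platte and Driscoll (2005) used potential theory to study the Runge phenomenon in Gaussian kernel interpolation. The use of category goes back to Freedman (1965).

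*Proof of Lemma 1* Write the $t$ density as $c(\nu,v)(1+y^2/v)^{-(\nu+1)/2}$, with true parameters $(\nu_0,v_0)$. If $\nu\in[\nu_0-c/H,\nu_0]$ and $v\in[v_0,v_0+c/H]$ with $c$ small, this density is at least $e^{-1/H}f_0$. Also $f_0(y)\ge H^{-\nu_0-1}f_0(y/H)$. The rectangle has prior probability at least $cH^{-2}$, which settles P1.

For P2a–d, restrict the hyperparameters to a compact set of positive probability. Let $f_0=\mathrm N(0,\tau_0^{-1})$ and $u=1/(8H)$. With probability at least $H^{-C}$,

$$(1-u)\tau_0\le\tau_1\le\tau_0,\qquad \frac{\tau_0}{4H^2}\le\tau_2\le\frac{\tau_0}{H^2},\qquad \mu_1^2,\mu_2^2\le u/\tau_0 .$$

The $h$th symmetrized kernel is at least $e^{-\tau_h\mu_h^2/2}\mathrm N(y;0,\tau_h^{-1})$. Hence the first is at least $(1-u)f_0(y)$ and the second at least $f_0(y/H)/(4H)$.

Put $z=\{2\log(8H)\}^{1/2}$. Write $\alpha_h(\mathbf x)=\alpha_h(0)e^{-\kappa_\alpha\|\mathbf x\|^2}+\tilde\alpha_h(\mathbf x)$. The process $\tilde\alpha_h$ is independent of $\alpha_h(0)$, and $\sup|\tilde\alpha_h|\le M$ with probability at least $1/2$ for some constant $M$. Require $\alpha_h(0)$ to lie in the unit interval with left endpoint $e^{\kappa_\alpha p}(z+M)$. This shows that, with probability at least $H^{-C}$,

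$$z\le\alpha_h(\mathbf x)\le Cz\quad\text{for all }\mathbf x\text{ and }h=1,2 .$$

For P2c and P2d the same bound is immediate. On this event $\pi_1\ge1-u$ and $\pi_2\ge\Phi(-Cz)/2\ge H^{-C}$. Since $(1-u)^2\ge e^{-1/H}$, (2) follows. The other conditions are clear. □

In the next two lemmas the design, $\eta_0$ and all sets may depend on $n$. Their conclusions are therefore uniform over any family on which the hypotheses hold uniformly. Let

$$\Lambda_n=\prod_{i=1}^n \frac{f_{\mathbf x_i}(\epsilon_i-\delta_i)}{f_0(\epsilon_i)}.$$

**Lemma 2** *Let $I\subset\{1,\dots,n\}$ and $H\ge2$. Suppose every $\eta\in B$ satisfies $\sum_{i\notin I}\delta_i^2\le v$ and $|\delta_i|\le H$ for $i\in I$. With probability at least $1-C/\log n$,*

$$\int\Lambda_n\,d\Pi\ge\Pi(B)\exp\big[-C\{v+\log n+n/H+(|I|+1)\log H\}\big],$$

*where $C$ depends only on $f_0$ and $C_0$.*

*Proof* Restrict the integral to $\eta\in B$ and to the event (2). For $i\in I$ we have $|\epsilon_i-\delta_i|/H\le\max(|\epsilon_i|,2)$. By unimodality, the $i$th factor of $\Lambda_n$ is at least $H^{-C_0}f_0(2)/f_0(0)$.

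For $i\notin I$, the logarithm of the $i$th factor is at least $-1/H-\delta_i\psi(\epsilon_i)-C\delta_i^2$, where $\psi=(\log f_0)'$. Apply Jensen's inequality under $\Pi(\cdot\mid B)$, and let $\bar\delta_i$ be the mean of $\delta_i$ under that law. The only random term is $\sum_{i\notin I}\bar\delta_i\psi(\epsilon_i)$, which has mean zero and variance at most $Cv$. It exceeds $v+\log n$ with probability at most $C/\log n$. □

Call $V_n\to\infty$ a *denominator bound* if $\int\Lambda_n\,d\Pi\ge e^{-V_n}$ with probability tending to one.

**Lemma 3** *Let $V_n$ be a denominator bound. Then $\mathsf E\,\Pi_n(\eta\in G_n)\to0$ under any one of the following conditions.*

1. *$\Pi(G_n)=o(e^{-V_n})$.*
2. *There is $\vartheta\in\mathbb R^n$ with $\delta_i\vartheta_i\ge\vartheta_i^2$ for all $i$ and all $\eta\in G_n$, and $V_n=o\{\sum_i\min(\vartheta_i^2,1)\}$.*
3. *Every $\eta\in G_n$ has $\sum_i\min(\delta_i^2,1)\ge u_n$; $G_n$ is a union of $\mathcal N_n$ sets of sup-norm diameter at most $\{u_n/(4n)\}^{1/2}$; and $V_n+\log\mathcal N_n=o(u_n)$.*

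*Proof* Case 1 follows from $\mathsf E\int_{G_n}\Lambda_n\,d\Pi=\Pi(G_n)$.

For case 2, let $h_i=\int_0^{|\vartheta_i|}f_0\ge f_0(1)\min(|\vartheta_i|,1)$. For $\vartheta_i\ne0$, let $Y_i$ be the indicator of

$$\operatorname{sgn}(\vartheta_i)\{y_i-\eta_0(\mathbf x_i)\}>|\vartheta_i| .$$

Its mean is $1/2-h_i$ under the truth. It is at least $1/2$ under any $\eta\in G_n$ and any symmetric residual densities. Let $\phi$ be the test that rejects when $\sum_ih_i(Y_i-1/2+h_i/2)>0$. By Hoeffding's inequality, both $\mathsf E\phi$ and $\mathsf E\{(1-\phi)\int_{G_n}\Lambda_n\,d\Pi\}$ are at most $\exp(-\sum_ih_i^2/2)$. The claim follows.

For case 3, put $\omega=\{u_n/(4n)\}^{1/2}$. In each covering set choose a member of $G_n$, with deviations $\delta_i^*$, and let $\vartheta_i=\operatorname{sgn}(\delta_i^*)(|\delta_i^*|-\omega)_+$. Then $\delta_i\vartheta_i\ge\vartheta_i^2$ throughout that set, and

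$$\sum_i\min(\vartheta_i^2,1)\ge u_n/2-n\omega^2=u_n/4 .$$

The maximum of the corresponding tests has error probabilities at most $\mathcal N_ne^{-cu_n}$ and $e^{-cu_n}$. □

*Proof of Theorem 1* We use Theorem 3.1 of van der Vaart and van Zanten (2009). It states that under M1, for $\eta_0\in C^\alpha$, there are Borel sets $B_n$ and sequences $e_n,\bar e_n$, each a constant times $n^{-\alpha/(2\alpha+p)}$ times a power of $\log n$, such that for large $n$

$$\Pi(\|\eta-\eta_0\|_\infty\le e_n)\ge e^{-ne_n^2},\qquad \Pi(B_n^c)\le e^{-4ne_n^2},\qquad \log N(\bar e_n,B_n,\|\cdot\|_\infty)\le n\bar e_n^2 .$$

Here $N(\cdot)$ is the covering number.

Take $\alpha=\beta$. Lemma 2, with $I=\emptyset$ and $H=n$, gives a denominator bound $V_n=K_n^{1+o(1)}$. We may assume $\gamma$ is small. Apply the cited theorem again with the $\alpha<\beta$ for which $n^{p/(2\alpha+p)}=K_n^{1+\gamma/2}$, and put $u_n=K_n^{1+\gamma}$. Lemma 3(1) removes $B_n^c$, and Lemma 3(3) removes the part of $B_n$ where $\sum_i\min(\delta_i^2,1)\ge u_n$.

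Each $\eta(\mathbf x_i)$ is standard normal a priori, so $\Pi(\max_i\delta_i^2>u_n)\le2ne^{-u_n/4}$. Lemma 3(1) removes this event too. On what remains, at most $u_n$ indices have $|\delta_i|>1$, and

$$\|\eta-\eta_0\|_{r,n}^r\le(u_n/n)^{\min(r,2)/2}+u_n^{1+r/2}/n .$$

For $r\ge2$ the second term dominates. Since $\gamma$ is arbitrary, the rate follows. □

For Theorems 2 and 3 the design lies on the first coordinate axis, which we identify with $[0,1]$. Given distinct nodes $z_0,z_1,\dots$, write $\Delta_j\eta=\eta[z_0,\dots,z_j]$ for the divided difference.

**Lemma 4** *Fix an integer $s$ and a finite set $F\subset(0,1]$. For $a>0$ let $Z_j=a^{-j}\Delta_jW(a\,\cdot)$, $0\le j\le s$. There are $c,C>0$, depending only on $s$ and $F$, such that $\operatorname{var}Z_j\le C$ and the following holds. If the nodes lie in $[0,c/a]$, the covariance matrix of $(Z_0,\dots,Z_s)$ has eigenvalues in $[c,C]$. If also $a\ge1$, this remains true after appending $\{W(ax):x\in F\}$.*

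*Proof* We have $Z_j=W[az_0,\dots,az_j]$. By the Hermite–Genocchi formula, this is an average of $W^{(j)}/j!$ over the convex hull of the points $az_i$. It therefore has bounded variance, and it tends to $W^{(j)}(0)/j!$ in mean square as $a\max_i z_i\to0$.

The vector formed by the $W^{(j)}(0)/j!$ and the $W(ax)$ is nondegenerate. Indeed, $W$ has a positive spectral density, and the functions $\lambda^j$ and $e^{\mathrm i\lambda ax}$ of $\lambda$ are linearly independent. Its covariance matrix is continuous in $a\in[1,\infty)$ and has a nonsingular block diagonal limit as $a\to\infty$. The eigenvalue bounds follow by compactness and perturbation. □

Fix integers $m>\beta+1$ and $J\ge1$. For $0<d\ll\rho\le1/J$, define

$$\text{cluster nodes } z_j=(j+1)d\quad(0\le j\le m),\qquad \text{probe nodes } z_{m+l}=l\rho\quad(1\le l\le J).$$

Put $S=d^{\beta-m}$.

**Lemma 5** *Let $\eta_0(x)=x^\beta$ with $\beta$ not an integer. There are $c_0,c,C>0$, depending only on $\beta,m,J$, such that if $d/\rho\le c$ and*

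$$|\eta-\eta_0|\le c_0d^\beta\quad\text{at every cluster node}, \tag{4}$$

$$|\eta-\eta_0|\le c_0S\rho^m\quad\text{at every probe node}, \tag{5}$$

*then*

$$cS\rho^{-l}\le|\Delta_{m+l}\eta|\le CS\rho^{-l},\qquad 0\le l\le J. \tag{6}$$

*Proof* For $j\le m$, homogeneity gives $\Delta_j\eta_0=\chi_jd^{\beta-j}$. The constant $\chi_j$ is nonzero because $\eta_0^{(j)}$ has no zero in $(0,\infty)$. By (4), $\Delta_j\eta=\{\chi_j+O(c_0)\}d^{\beta-j}$, which gives (6) for $l=0$ if $c_0$ is small.

Let $u(x)=\eta[z_0,\dots,z_m,x]$. Newton's formula reads

$$\eta(x)=\sum_{j\le m}\Delta_j\eta\prod_{i<j}(x-z_i)+u(x)\prod_{i\le m}(x-z_i).$$

At a probe, (5) and $\rho^\beta=S\rho^m(d/\rho)^{m-\beta}$ give $\eta(l\rho)=O(c_0+d/\rho)S\rho^m$. The terms with $j<m$ are $O(d/\rho)S\rho^m$. Hence

$$u(l\rho)=-\frac S{l\rho}\{\chi_m+O(c_0+d/\rho)\}.$$

Now $\Delta_{m+l}\eta=u[\rho,\dots,l\rho]$, and the corresponding divided difference of $1/x$ is $(-1)^{l-1}/(l!\rho^l)$. Thus

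$$\Delta_{m+l}\eta=S\rho^{-l}\{(-1)^l\chi_m/l!+O(c_0+d/\rho)\}.$$

Take $c_0$ and $d/\rho$ small. □

Fix a finite set $F\subset(0,1]$ and $\omega>0$. Given $k>0$, call a design of size $n$ *admissible* if

- each of its points is a node or belongs to $F$;
- each cluster node occurs at least $\omega n/(m+1)$ times;
- each probe occurs between $k/2$ and $2k$ times.

Let $I$ index the observations at the probes, and set

$$B^\circ=\big\{|\Delta_j(\eta-\eta_0)|\le1/n\text{ for }j\le m,\ \ |\eta-\eta_0|\le1/n\text{ on }F\big\}.$$

By Newton's formula, $\sum_{i\notin I}\delta_i^2\le1$ on $B^\circ$.

On the axis, write $\eta(x)=b_1x+\sigma W(Ax)$, where $b_1=0$ and $\sigma=1$ under M1. Suppose that $|b_1|\le1$, $\sigma\ge1$, $A\ge1$ and $Ad$ is small. In the coordinates of Lemma 4, $B^\circ$ is a box with half-widths between $(n\sigma A^m)^{-1}$ and 1. Its center has norm at most $C\{1+S/(\sigma A^m)\}$, because $d^{\beta-j}A^{-j}\le SA^{-m}$ for $j\le m$. Therefore

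$$\Pi(B^\circ\mid b_1,\sigma,A)\ge c\,(n\sigma A^m)^{-(m+1+|F|)}\exp\Big(-\frac{CS^2}{\sigma^2A^{2m}}\Big), \tag{7}$$

with constants that do not depend on $J$.

**Proposition 1** *Under M1, fix $F$, $\omega$ and $\gamma>0$, and take $J=1$. One can choose $m$ and sequences $d,\rho\to0$ and $k\to\infty$, with $k=o(n)$, such that uniformly over admissible designs*

$$\mathsf E\,\Pi_n\big(\#\{i:\delta_i^2\ge K_n^{1-\gamma}\}\ge K_n^{1-\gamma}\big)\to1 .$$

*Proof* Put

$$\theta=\frac{\beta+p/2}{m-\beta},\quad d=n^{-1/(2\beta+p)},\quad a=d^{-1/(1+\theta)},\quad \rho=a^{-1-\theta/m},\quad k=a^p .$$

Then $ad\to0$, $d/\rho\to0$, and

$$S=a^{m+p/2},\qquad S\rho^m=a^{p/2-\theta},\qquad nd^{2\beta}=K_n=a^{p(1+\theta)} .$$

Integrating (7) over $A\in[a,2a]$ gives $\Pi(B^\circ)\ge\exp(-Ca^p\log^{q+1}n)$. The prior probability that $|\eta-\eta_0|>n$ at the probe is at most $2e^{-n^2/4}$, which is negligible in comparison. Lemma 2 with $H=n$ therefore gives the denominator bound $V_n=a^p\log^{q+2}n$.

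Apply Lemma 3(2) to the $2(m+1)$ vectors that equal $c_0d^\beta$, or $-c_0d^\beta$, at the observations on one cluster node and vanish elsewhere. Since $V_n=o(nd^{2\beta})$, the posterior probability of (4) tends to one.

If (4) and (5) both hold, then $|\Delta_{m+1}\eta|\ge cS/\rho$ by Lemma 5. Let $a_1=a^{1+\theta/\{2m(m+1)\}}$. Given $A\le a_1$, the variance of $\Delta_{m+1}\eta$ is at most $Ca_1^{2m+2}$. Also $(S/\rho)^2a_1^{-2m-2}=a^{p+\theta/m}$. Hence

$$\Pi\{(4)\text{ and }(5)\}\le\exp(-ca_1^p)+2\exp(-ca^{p+\theta/m})=o(e^{-V_n}).$$

By Lemma 3(1), (5) fails with posterior probability tending to one. In that case at least $a^p/2$ observations have $\delta_i^2>c_0^2a^{p-2\theta}$. Since $\theta\to0$ as $m\to\infty$, a large $m$ proves the claim. □

**Proposition 2** *Under M2, fix $F$, $\omega$ and $R>0$. One can choose $m$ and sequences $d,\rho\to0$ such that, for every sufficiently large fixed $J$ and $k=\sqrt J$, uniformly over admissible designs*

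$$\mathsf E\,\Pi_n(\|\eta-\eta_0\|_{1,n}\ge n^R)\to1 .$$

*Proof* Let $d=n^{-1/(4\beta)}$ and $\rho=\sqrt d$. Choose $m$ so that $S\rho^m=d^{\beta-m/2}\ge n^{R+2}$.

The event $\{|b_1|\le1,\ 1\le A\le2,\ S\le\sigma\le2S\}$ has prior probability at least $n^{-C}$. Given any such hyperparameters, the right side of (7) is at least $n^{-C}$, while the probability that $|\eta-\eta_0|>nS$ at some probe is at most $2Je^{-cn^2}$. Lemma 2, with $H=nS$ and $|I|\le2J^{3/2}$, gives the denominator bound

$$V_n=C'J^{3/2}\log n,$$

where $C'$ does not depend on $J$. Since $nd^{2\beta}=\sqrt n$, Lemma 3(2) again shows that the posterior probability of (4) tends to one.

Next we bound the prior probability of (6). Constants may now depend on $J$. Condition on arbitrary $b_1$ and $\sigma$ and on any $A\le\rho^{-1/2}$. Since $m\ge2$, we have $\Delta_{m+l}\eta=\sigma A^{m+l}Z_{m+l}$. Thus (6) implies

$$|Z_{m+l}|\le C(A\rho)^{J-l}|Z_{m+J}|\le C\rho^{(J-l)/2}|Z_{m+J}|,\qquad 0\le l<J .$$

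Because $AJ\rho\to0$, Lemma 4 shows that the density of $(Z_m,\dots,Z_{m+J})$ at $(v_0,\dots,v_J)$ is at most $Ce^{-cv_J^2}$. Integrating over the displayed region gives probability at most $C\rho^{J(J+1)/4}$. Also $\Pi(A>\rho^{-1/2})\le e^{-c/\rho}$. Hence

$$\Pi\{(4)\text{ and }(5)\}\le Cn^{-J(J+1)/(32\beta)},$$

which is $o(e^{-V_n})$ once $J$ is large. So (5) fails with posterior probability tending to one, and then $\|\eta-\eta_0\|_{1,n}\ge c_0n^{R+1}$. □

*Proof of Theorems 2 and 3* We build $Q$ in stages. Suppose the stages before $j$ have placed mass $1-\omega_j$ on a finite set $F$, starting from $\omega_1=1$ and $F=\emptyset$. Take $\omega=\omega_j/4$. For Theorem 2, apply Proposition 1 with $\gamma=1/j$. For Theorem 3, apply Proposition 2 with $R=j$, taking $J$ large enough that also $2Je^{-\sqrt J/8}\le2^{-j}$.

For a large $n=n_j>n_{j-1}$, give each probe mass $k/n$ and reserve mass $\omega_{j+1}=2^{-j}/n$ for later stages. Divide the rest, which is at least $\omega_j/2$, equally among the cluster nodes. For large $n_j$ the new nodes are distinct and lie outside $F$. Since $\omega_j\to0$, this defines a probability measure $Q$.

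Among $n_j$ draws from $Q$, a point from a later stage appears with probability at most $2^{-j}$. By Chernoff's bound, some probe count falls outside $[k/2,2k]$ with probability at most $2Je^{-k/8}$. The cluster counts are admissible with probability tending to one. We can thus choose $n_j$ so that the design is admissible with probability at least $1-3\cdot2^{-j}$, and so that the expectation in the relevant proposition is at least $1-2^{-j}$.

The posterior probabilities of the complementary events then have summable expectations, so they tend to zero almost surely. Fubini's theorem gives the statements for almost every design. The norm bound in Theorem 2 follows from $\|\eta-\eta_0\|_{r,n}^r\ge K_n^{(1-\gamma)(1+r/2)}/n$. □

For Theorem 4, map $[0,1]$ affinely onto $[-1,1]$, which only rescales the possible values of $\kappa$. Let $T_N$ be the Chebyshev polynomial of degree $N$, and set

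$$\ell=1-1/N,\qquad L=N^{1/10},\qquad t=N^{-1/40},\qquad T(x)=T_N(x/\ell).$$

The polynomial $T$ is bounded by 1 on $[-\ell,\ell]$ and by $e^{C\sqrt N}$ on $[-1,1]$. The next lemma shows that a polynomial of nearly the same degree cannot imitate $T$ in the interior without also becoming large.

**Lemma 6** *For large $N$, if $\deg P\le N+3$ and $\max_{[-1,1]}|P|\le e^L$, then the set $\{x\in[-\ell,\ell]:|P(x)-T(x)|>1/15\}$ has Lebesgue measure at least $cL^{-4}$.*

*Proof* Let $\theta=1/(4L)$ and $x_*=\ell\cosh\theta$. For large $N$ we have $x_*>1$, so $x_*=\cosh\theta'$ with $0<\theta'<\theta$. From

$$1/N\le\cosh\theta-\cosh\theta'\le2\theta(\theta-\theta')$$

we get $N(\theta-\theta')\ge2L$. Chebyshev's bound on the growth of a polynomial outside $[-1,1]$ gives

$$|P(x_*)|\le e^{L+(N+3)\theta'}\le e^{N\theta-L+3\theta}\le e^{N\theta}/4,$$

whereas $T(x_*)=\cosh N\theta\ge e^{N\theta}/2$.

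The function $D(z)=z^{N+3}(P-T)\{\ell(z+z^{-1})/2\}$ is a polynomial in $z$. It satisfies $|D(e^{-\theta})|\ge e^{-3\theta}/4\ge1/5$, and $|D|\le e^L+1$ on the unit circle. Let $E$ be the part of the circle where $|D|>1/15$, and let $\nu(E)$ be its harmonic measure seen from $e^{-\theta}$. Since $\log|D|$ is subharmonic,

$$\log(1/5)\le\log(1/15)+\nu(E)\log\{15(e^L+1)\}.$$

Thus $\nu(E)\ge c/L$. The Poisson kernel at $e^{-\theta}$ is at most $CL$, so $E$ has arc length at least $c/L^2$.

The set $E$ is invariant under conjugation. A subset of $[0,\pi]$ of measure $v$ is mapped by the cosine onto a set of measure at least $cv^2$, since at least half of it is at distance $v/4$ or more from both endpoints. The result follows. □

Given $\kappa$, the prior has the representation

$$\eta(x)=e^{-\kappa x^2}\sum_{j\ge0}\xi_j\,\lambda_j(\kappa)\,(2x)^j,\qquad \lambda_j(\kappa)=\Big\{\frac{(\kappa/2)^j}{j!}\Big\}^{1/2}, \tag{8}$$

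with independent standard normal $\xi_j$, as one checks by computing the covariance. From $j!/(j-i)!\ge(j/e)^i$,

$$\lambda_j(\kappa)\le\lambda_{j-i}(\kappa)\{e\kappa/(2j)\}^{i/2},\qquad 0\le i\le j,\quad j\ge1. \tag{9}$$

Let $\kappa_*$ be the largest value of $\kappa$ with positive prior mass. Put

$$w(x)=e^{-\kappa_*x^2},\qquad \lambda_j=\lambda_j(\kappa_*),\qquad n=\lceil N\lambda_N^{-2}\rceil,$$

so that $\log n\sim N\log N$. Let $U_N$ be the continuous function that equals $T$ on $[-\ell,\ell]$ and is constant on each of the two remaining intervals.

**Proposition 3** *Fix a polynomial $R$. Uniformly over regular designs and continuous $\eta_0$ satisfying*

$$\|\eta_0/w-R-tU_N\|_\infty<N^{-1/2}, \tag{10}$$

*we have $\mathsf E\,\Pi_n(\|\eta-\eta_0\|_{1,n}\le e^{L/2})\to0$ as $N\to\infty$.*

*Proof* **Step 1: the denominator.** The coefficient of $(2x)^{N-2l}$ in $T_N$ has absolute value

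$$\frac{N(N-l-1)!}{2\,l!\,(N-2l)!}\le \frac{N^l}{l!},$$

and $\ell^{-N}\le4$. By (9), the coordinate $\xi_{N-2l}$ of $wT$ in (8), with $\kappa=\kappa_*$, is at most $4\lambda_N^{-1}(e\kappa_*/2)^l/l!$ in absolute value. Hence the coordinates of $h=w(R+tT)$ have sum of squares at most $C\lambda_N^{-2}\le Cn/N$.

The symmetric event $\{|\xi_j|\le(j+1)N^{-1/2}\text{ for all }j\}$ implies $\|\eta\|_\infty\le CN^{-1/2}$. It has probability at least $e^{-C\sqrt N}$, because $-\log\mathsf P(|\xi_0|\le u)$ is decreasing and integrable on $(0,\infty)$. The Cameron–Martin formula now gives

$$\Pi(\|\eta-h\|_\infty\le CN^{-1/2})\ge e^{-Cn/N}.$$

On this set, $|\delta_i|\le CN^{-1/2}$ when $|x_i|\le\ell$. By (3) there are at most $Cn/N$ other design points, and at these $|\delta_i|\le H=e^{C\sqrt N}$. Lemma 2 gives the denominator bound

$$V_n=CnN^{-1/2}.$$

**Step 2: reduction to polynomials.** With prior probability at least $1-e^{-n}$, we have $|\xi_j|\le2\sqrt n\,(j+1)$ for all $j$. By Lemma 3(1), it suffices to consider the set $G_n$ of such functions that satisfy $\|\eta-\eta_0\|_{1,n}\le e^{L/2}$.

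Fix $M\ge1$ and let $j=M+i$ with $i\ge0$. In the identity $(2x)^j=\sum_{l=0}^j\binom jlT_{|j-2l|}(x)$, the terms of degree at least $M$ contribute at most

$$2\sum_{l\le i/2}\binom jl\le2(2ej/i)^{i/2}$$

on $[-1,1]$, where the power is read as 1 for $i=0$. By (9), the distance from $e^{\kappa x^2}\eta$ to some polynomial $P_0$ of degree less than $M$ is therefore at most

$$C\sqrt n\,\lambda_M(\kappa)\sum_{i\ge0}(M+i+1)(e^2\kappa/i)^{i/2}\le C\sqrt n\,M\lambda_M(\kappa).$$

If $\kappa=\kappa_*$, take $M=N+4$, for which the distance is at most $CN^{-1/2}$. If $\kappa<\kappa_*$, take $M=N-\lceil\sqrt N\rceil$. The distance is then at most $e^{-cN}$, since $\lambda_M(\kappa)/\lambda_N\le(\kappa/\kappa_*)^{M/2}(CN)^{\sqrt N}$.

In both cases $\|P_0\|_{1,n}\le Ce^{L/2}$ for $\eta\in G_n$. By Markov's inequality for polynomials, $|P_0|\ge\|P_0\|_\infty/2$ on an interval of length $1/\{2(N+3)^2\}$. By (3), it follows that $\|P_0\|_\infty\le CN^2e^{L/2}$.

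When $\kappa<\kappa_*$, multiply $P_0$ by the Taylor polynomial of $e^{(\kappa_*-\kappa)x^2}$ of degree $\lceil\sqrt N\rceil$, whose error is at most $Ce^{-\sqrt N}$. We conclude that for every $\eta\in G_n$ there is a polynomial $P$ with

$$\|\eta/w-R-tP\|_\infty\le CN^{-1/2},\qquad \deg P\le N+3,\qquad \|P\|_\infty\le e^L. \tag{11}$$

**Step 3: testing.** The set in Lemma 6 is a union of $O(N)$ intervals, so by (3) it contains at least $cnL^{-4}$ design points. At each of them, (10) and (11) give $|\delta_i|\ge ct$. Hence, on $G_n$,

$$\sum_i\min(\delta_i^2,1)\ge u_n:=cnt^2L^{-4}=cnN^{-9/20}.$$

By (11) and the volume bound for covering a ball in dimension $N+4$, $G_n$ is a union of at most $(3e^L\sqrt N)^{N+4}\le e^{N^2}$ sets of diameter at most $CN^{-1/2}$. This diameter is less than $\{u_n/(4n)\}^{1/2}$, and $V_n+N^2=o(u_n)$. Lemma 3(3) completes the proof. □

*Proof of Theorem 4* For each polynomial $R$ and each $j$, choose $N(R,j)\ge j$ so that the expectation in Proposition 3 is at most $2^{-j}$ whenever $N\ge N(R,j)$. Let $O_j$ be the union of the open sets (10) over all $R$ and all $N\ge N(R,j)$. The functions $wR$ are dense in $C[-1,1]$ and $\|tU_N\|_\infty\to0$, so $O_j$ is dense. By Baire's theorem, $\mathcal G=\bigcap_jO_j$ is a dense $G_\delta$ set.

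If $\eta_0\in\mathcal G$, there are $N_j\ge j$ for which the expectations in Proposition 3 are summable. The corresponding posterior probabilities tend to zero almost surely. Finally, $\log n\sim N\log N$ gives $L/2\ge(\log n)^{1/11}$ for large $N$. □
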